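# The Value of Switching in Gaussian Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restless bandit problem is considered for $k$ independent stationary Gaussian arms with arbitrary means and covariance functions. No Markov, mixing or smoothness condition is imposed. The pay-off of the optimal switching strategy is shown to lie between two explicit functionals of the spectral densities, which are analogues of the Sudakov and Dudley bounds. For non-negative means the two differ by a factor $O(\log\log k)$, and the smaller one is attained by an $\varepsilon$-greedy policy computable in polynomial time. When the spectral densities decrease with frequency, a multi-scale policy attains the larger one, so the optimal pay-off is determined up to absolute constants. The main difficulty is to bound what a policy gains by choosing when to sample a dependent process. This is resolved by a sampling inequality that depends only on the spectrum and on the fraction of time the process is observed.

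## 1 Introduction

The quality of a radio channel, or a user's interest in a topic, keeps changing whether or not it is observed. A player choosing among such sources faces a *restless* bandit problem (Whittle, 1988), and can earn more than the highest stationary mean by switching at the right moments (Ortner et al., 2014). The general problem is PSPACE-hard even when its dynamics are known (Papadimitriou and Tsitsiklis, 1999). Two questions follow: how much is switching worth, and can a simple policy collect it?

Grünewälder and Khaleghi (2019) took up these questions for non-Markovian arms in two extreme regimes. For bounded $\varphi$-mixing pay-offs they showed that switching gains at most $2\varphi_1$ per round. For Gaussian arms with a slowly decaying Hölder covariance they gave a switching policy that beats the best arm. Neither result determines the optimal pay-off, and they left a general treatment of strong dependence open. Their regimes are also far apart, since a stationary Gaussian process is $\varphi$-mixing only if its covariance vanishes beyond some lag (Ibragimov and Linnik, 1971, Ch. 17).

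In this paper we treat all independent stationary Gaussian arms at once. The result is simplest for arms with a common mean $\mu$, unit variance and a common spectral measure. Normalize the spectral density of white noise to be $1$. Let $h$ be the Hellinger distance of the spectrum from that of white noise, and let $\delta(x)$ be the spectral mass lying above height $x$. Put $a_0=h$ and $a_j=(2^j\delta(2^{2^j}))^{1/2}$ for $j\ge1$. The optimal long-run pay-off $v^*$ then satisfies

$$c\max_{0\le j\le\log_2\log_2k}a_j\ \le\ v^*-\mu\ \le\ C\sum_{0\le j\le\log_2\log_2k}a_j$$

with absolute constants $c$ and $C$. If the spectral density decreases with frequency, the sum is the exact order.

Earlier approximation guarantees, such as those of Guha et al. (2010), rely on finite-state Markov structure. Work on Gaussian pay-offs has mostly measured regret against an oracle with more information than any policy has. This includes Brownian arms (Slivkins and Upfal, 2008) and autoregressive models (Bogunovic et al., 2016; Liu et al., 2022; Chen et al., 2023). The closest spectral result is due to Bardou and Thiran (2025), who use the Kolmogorov–Szegő formula to show that, under noise, hindsight regret in time-varying Bayesian optimization is linear whenever the spectrum has an absolutely continuous part. We are not aware of an earlier result giving the order of the optimal pay-off, or an approximation ratio, for general stationary Gaussian arms.

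Several classical ideas enter the proofs. The form of the result follows the theorems of Sudakov, Dudley and Fernique on Gaussian suprema (see Ledoux and Talagrand, 1991). The addition of gains over scales is suggested by the generalized random energy model of Derrida (1985). Random sampling is known to act on a spectrum as added white noise (Bloomfield, 1970). Dividing the play rate among the arms goes back to Whittle (1988).

Our contributions are as follows.

i. We bound the bias that any policy can induce by sampling a stationary Gaussian process (Proposition 6). This gives an upper bound on the optimal pay-off at every horizon.

ii. We show that $\varepsilon$-greedy, with suitable exploration rates, is an $O(\log\log k)$-approximation for arbitrary spectra and non-negative means (Algorithm 1 and Corollary 5).

iii. For monotone spectra we remove the factor $\log\log k$ (Algorithm 2). This covers positively correlated AR(1) arms observed in noise, as well as long-memory arms.

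iv. We obtain the order of the optimal pay-off in closed form for several standard models (Section 4.5).

Section 2 introduces the spectral quantities and Section 3 formulates the problem. Section 4 contains the results and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $1..n$ for $\{1,\dots,n\}$ and $\chi$ for an indicator. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The uniform probability measure on the circle $[-\pi,\pi)$ is $\lambda$.

**Gaussian Tails.** For a standard normal $Z$ and $s\in(0,1/2]$, define $\theta(s)$ by $P(Z>\theta(s))=s$, and let $\zeta(s)=E(Z\mid Z>\theta(s))$. Since $\zeta\ge\max\{\theta,\sqrt{2/\pi}\}$,

$$\log(1/s)=\theta^2/2+\log(\sqrt{2\pi}\,\zeta)\le\zeta^2/2+\zeta\le2\zeta(s)^2.\tag{1}$$

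**Spectral Measures.** A *standard process* is a centered stationary Gaussian process $\langle Y_t\rangle$ of unit variance. Its covariance is $\rho(t)=\int\cos(t\omega)\,d\nu(\omega)$ for a symmetric probability measure $\nu$. Let $f$ be the density, with respect to $\lambda$, of the absolutely continuous part of $\nu$. Let $\Sigma_M$ be the covariance matrix of $Y_1,\dots,Y_M$. With $z_\omega=M^{-1/2}(e^{\mathrm it\omega})_{t\in1..M}$, define

$$f^M(\omega)=z_\omega^*\Sigma_Mz_\omega=\sum_{|t|<M}\Big(1-\frac{|t|}M\Big)\rho(t)e^{\mathrm it\omega}.$$

Then $f^M=F_M*\nu$, where $F_M(\omega)=\sin^2(M\omega/2)/(M\sin^2(\omega/2))$ is the Fejér kernel. Thus $f^M$ is a probability density bounded by $M$. Moreover $f^M\to f$ almost everywhere (Zygmund, 2002, Ch. III, §8). We set $f^\infty=f$.

Two elementary facts are used repeatedly. First, if $\nu=\nu'+\nu''$, we may realize $Y$ as a sum of independent stationary Gaussian processes with covariances $\int\cos(t\omega)\,d\nu'$ and $\int\cos(t\omega)\,d\nu''$. A part whose spectral density is at most $x$ has covariance matrices of norm at most $x$. Second, if a random vector $U$ has covariance matrix $R$ and $\operatorname{Var}\xi=1$, then

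$$\sum_t\operatorname{Cov}(U_t,\xi)^2\le\|R\|.\tag{2}$$

Indeed, the vector $z$ of these covariances satisfies $|z|^2=\operatorname{Cov}(z^\top U,\xi)\le\|R\|^{1/2}|z|$.

**Definition 1 (Spectral Profile).** For $2\le M\le\infty$ let

$$h^2=2-2\int\sqrt{f^M}\,d\lambda,\qquad\delta(x)=1-\int\min\{f^M,x\}\,d\lambda .$$

With $L_j=2^{2^j}$, put $a_0=h$ and $a_j=\sqrt{2^j\delta(L_j)}$ for $j\ge1$. For $p\in(0,1]$, let $J(p)$ be the largest $j\ge1$ with $L_j\le1/p$, or $0$ if there is none. Define

$$S(p)=\max_{0\le j\le J(p)}a_j,\qquad D(p)=\sum_{j=0}^{J(p)}a_j .$$

A superscript $M$ is added when needed. Unless a finite $M$ has been fixed, $M=\infty$ is understood.

For finite $M$ we have $h^2=\int(\sqrt{f^M}-1)^2d\lambda$ and $\delta(x)=\int(f^M-x)^+d\lambda$. For $M=\infty$, the singular mass of $\nu$ is added to both integrals. The inequality $(y-4)^+\le2(\sqrt y-1)^2$ and the monotonicity of $\delta$ give

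$$\delta(4)\le2h^2,\qquad a_{j+1}\le2a_j,\qquad a_j\le2^{(j+1)/2}h.\tag{3}$$

We also have

$$a_j^M\le a_j^\infty\qquad\text{and}\qquad\lim_{M\to\infty}a_j^M=a_j^\infty.\tag{4}$$

To see this, let $\phi$ be $\sqrt{\cdot}$ or $\min\{\cdot,x\}$. Jensen's inequality gives $\phi(f^M)\ge\phi(F_M*f)\ge F_M*\phi(f)$, which yields the first claim. The second holds because $\phi(f^M)$ converges almost everywhere and is bounded in $L^2(\lambda)$.

**Definition 2 (Monotone Spectrum).** A standard process has a *monotone spectrum* if $f(\omega)$ is non-increasing in $|\omega|$ and the singular part of $\nu$ is at most an atom at $0$.

Examples are white noise, a variable constant in time, AR(1) processes with positive coefficient, and fractionally integrated noise with positive memory parameter. Independent sums of these, normalized to unit variance, also qualify.

## 3 Problem Formulation: the Gaussian Restless Bandit Problem

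There are $k\ge2$ arms with pay-offs $X_{t,i}=\mu_i+\sigma_iY_{t,i}$, where $\sigma_i\ge0$ and the $\langle Y_{t,i}\rangle_t$ are independent standard processes. Their laws may differ and are known to the player. In round $t$, a policy selects an arm $\pi_t$ as a function of the earlier observations and of independent private randomness. It then observes and receives $X_{t,\pi_t}$. Let

$$v_n^*=\sup_\pi\sum_{t=1}^nEX_{t,\pi_t},\qquad v^*=\lim_{n\to\infty}v_n^*/n .$$

The limit exists because a policy can be restarted, which makes $v_n^*$ superadditive.

Let $h_i,S_i,D_i$ be the quantities of Definition 1 for arm $i$. For $\kappa>0$ define

$$\mathcal S^M(\kappa)=\sup_p\sum_{i=1}^kp_i\big(\mu_i+\kappa\sigma_iS_i^M(p_i)\big),\qquad\mathcal D^M(\kappa)=\sup_p\sum_{i=1}^kp_i\big(\mu_i+\kappa\sigma_iD_i^M(p_i)\big).$$

The suprema are over probability vectors, and terms with $p_i=0$ are omitted. By (4), $\mathcal S^M(\kappa)\to\mathcal S(\kappa)$.

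Multiplicative guarantees require an origin for the pay-offs. We choose it so that

$$\text{at least two of the means are non-negative.}\tag{N}$$

**Remark.** Adding a constant to all pay-offs does not change the problem, so (N) can always be arranged. The results are strongest when the second-highest mean is placed at $0$. For equal means they then concern exactly the gain from switching.

## 4 Main Results

**Theorem 3.** *In the problem of Section 3, under (N),*

$$c\,\mathcal S(c)\le v^*\le\mathcal D(C).$$

*If every arm has a monotone spectrum, then*

$$c\,\mathcal D(c)\le v^*\le\mathcal D(C).$$

*More precisely:*

*(a) $v_n^*\le n\,\mathcal D^M(C)$ whenever $2n\le M\le\infty$. This part does not need (N).*

*(b) Algorithm 1 with memory $M$ satisfies $EX_{t,\pi_t}\ge c\,\mathcal S^M(c)$ in every round $t\ge M$.*

*(c) For monotone spectra, one of Algorithms 1 and 2, with suitable parameters, has long-run average pay-off at least $c\,\mathcal D(c)$.*

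Section 4.1 draws the consequences. The three parts are proved in Sections 4.2, 4.3 and 4.4.

### 4.1 Approximation Error

For every $M$ and every probability vector $p$,

$$\sum_ip_i\sigma_iD_i(p_i)\le3\sum_ip_i\sigma_iD_i\big(\max\{p_i,1/k\}\big)+C\max_i\sigma_ih_i.\tag{5}$$

To check this, let $J=J(1/k)=\lfloor\log_2\log_2k\rfloor$. By (3), the first term on the right covers all levels $j\le J+1$. A level $j\ge J+2$ has $L_j>k^2$ and occurs only for arms with $p_i\le1/L_j$. These arms have total weight at most $L_j^{-1/2}$. Since $\sum_j2^{(j+1)/2}L_j^{-1/2}<\infty$, the second term covers these levels.

Together with (3) and part (a), this gives, for arbitrary means,

$$v_n^*-n\max_i\mu_i\le Cn\sqrt{\log k}\,\max_i\sigma_ih_i .$$

So for Gaussian arms the Hellinger distance plays the role that $\varphi_1$ has in Grünewälder and Khaleghi (2019). It also admits a converse.

**Corollary 4.** *Suppose all arms have mean $\mu$, unit variance and the same covariance function. Then*

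$$c\,S(1/k)\le v^*-\mu\le C\,D(1/k).$$

*In particular $v^*-\mu\asymp h$ for two arms. If the spectrum is monotone, then $v^*-\mu\asymp D(1/k)$ for every $k$.*

*Proof.* Shift $\mu$ to $0$ and apply Theorem 3. Use the uniform $p$ for the lower bounds and (5) for the upper bound. ∎

**Corollary 5.** *Suppose all means are non-negative. With $M=2n$, Algorithm 1 satisfies*

$$EX_{t,\pi_t}\ge\frac{c}{1+\log_2\log_2k}\cdot\frac{v_n^*}n\qquad\text{for all }t\ge2n .$$

*For all sufficiently large $M$ and all $t\ge M$, the same bound holds with $v^*$ in place of $v_n^*/n$. If the spectra are monotone, one of the two algorithms has long-run average pay-off at least $c\,v^*$.*

*Proof.* Non-negativity gives $\mathcal D^M(C)\le C\mathcal D^M(1)$ and $\mathcal S^M(c)\ge c\,\mathcal S^M(1)$ for $c\le1\le C$. It also gives $\max_i\sigma_ih_i^M\le\mathcal S^M(1)$. Hence (5) implies $\mathcal D^M(1)\le C(1+\log_2\log_2k)\,\mathcal S^M(1)$. Now apply Theorem 3 and (4). ∎

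### 4.2 Policies, Random Times, and the Spectrum

Grünewälder and Khaleghi (2019, Example 1) show that a policy can change the dependence structure of the sequence it samples. For Gaussian processes, the resulting bias of the sample mean can nevertheless be bounded without any mixing.

**Proposition 6.** *Let $2n\le M\le\infty$. Fix a policy and an arm $i$, and suppose $p_i=\frac1n\sum_{t\le n}P(\pi_t=i)$ is positive. Then*

$$E\sum_{t=1}^n\chi\{\pi_t=i\}Y_{t,i}\le C\,n\,p_i\,D_i^M(p_i).$$

Multiplying by $\sigma_i$, adding $np_i\mu_i$ and summing over the arms proves Theorem 3(a).

The proof is in Appendix A. It cuts the spectrum according to height. In a part of height at most $L$, a set of $N$ observations explains a total variance of at most $LN$, summed over all times. An exponential moment turns this into a bias of order $\sqrt{\log L}$, however rarely the arm is played. The lowest part needs a different argument, which looks only at the rounds where the arm is *not* played.

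### 4.3 A Greedy Approach

Fix a finite $M\ge2$. For a standard process let $\boldsymbol\rho=(\rho(1),\dots,\rho(M-1))^\top$ and

$$V_j=\boldsymbol\rho^\top\big(\Sigma_{M-1}+(L_j-1)\mathrm{Id}\big)^{-1}\boldsymbol\rho,\qquad\tilde a_j=\sqrt{2^jV_j},\qquad s_j=\frac1{4\sqrt{L_j}} .$$

The next lemma, proved in Appendix B, shows that tall parts of the spectrum can be predicted from sparse random samples. Their position on the circle is irrelevant.

**Lemma 7.** *For all $j\ge0$ we have $\tilde a_j\ge a_j^M/4$. Suppose further that $\tilde a_j\ge\tilde a_0$. Reveal each of $Y_{t-M+1},\dots,Y_{t-1}$ independently with probability $s_j$. Let $q$ be the variance of the conditional mean of $Y_t$ given the revealed values, viewed as a function of the set of revealed times. Then $E\sqrt q\ge\sqrt{V_j}/11$.*

> **Algorithm 1: $\varepsilon$-greedy with spectral exploration rates.**
>
> **Input:** the means, the variances, and the correlations at lags below $M$.
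>
> 1. For each arm $i$, compute $\tilde a_{i,j}$ for $j=0$ and for all $j$ with $L_j<M$. Put $g_{i,j}=\mu_i+\sigma_i\tilde a_{i,j}/250$. Call level $j$ *admissible* for arm $i$ if $\tilde a_{i,j}\ge\tilde a_{i,0}$ and $g_{i,j}>0$.
> 2. Select a set $\mathcal I$ of arms that omits some arm of non-negative mean, and an admissible level $j(i)$ for each $i\in\mathcal I$. Subject to $\sum_{\mathcal I}s_{j(i)}\le1/2$, maximize $\sum_{\mathcal I}s_{j(i)}g_{i,j(i)}$ to within a factor $2$.
> 3. In each round, independently of the past, *explore* arm $i\in\mathcal I$ with probability $s_{j(i)}$. With the remaining probability, play the arm of highest conditional mean given the exploration samples of the last $M-1$ rounds.

For each choice of omitted arm, step 2 is a multiple-choice knapsack problem, which has a polynomial-time $2$-approximation (Kellerer et al., 2004, Ch. 11). The other steps solve linear systems of size below $M$. The preprocessing and each round therefore take a number of arithmetic operations polynomial in $k$ and $M$.

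*Proof of Theorem 3(b).* Within this proof write $s_i=s_{j(i)}$ and $g_i=g_{i,j(i)}$.

**(i)** We first show that $EX_{t,\pi_t}\ge\sum_{\mathcal I}s_ig_i$ for $t\ge M$. Condition on which arms were explored at which of the last $M-1$ times. The conditional means of the $Y_{t,i}$, $i\in\mathcal I$, then have the form $\sqrt{q_i}\,\xi_i$ with independent standard normal $\xi_i$. If $q_i=0$, let $\xi_i$ be an auxiliary normal variable.

The greedy choice is at least as good as the following rule. Play the first arm of $\mathcal I$ with $\xi_i>\theta(s_i)$. If there is none, play the omitted arm, which contributes a non-negative amount.

A round is greedy with probability at least $1/2$. Independently of this and of $(q_i,\xi_i)$, no arm before $i$ passes its threshold with probability at least $1/2$. Counting exploration, the rule therefore plays arm $i$ with a probability $P_i\in[s_i,2s_i]$. Exploration rounds contribute no bias. By (1), $\zeta(s_i)\ge0.4\cdot2^{j(i)/2}$, so Lemma 7 gives

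$$E\big[Y_{t,i}\,\chi\{i\text{ is played}\}\big]\ge\tfrac14s_i\,\zeta(s_i)\,E\sqrt{q_i}\ge\frac{s_i\tilde a_{i,j(i)}}{110}\ge\frac{P_i\tilde a_{i,j(i)}}{250}.$$

Arm $i$ thus contributes at least $P_ig_i\ge s_ig_i$.

**(ii)** It remains to bound the optimum in step 2 from below. Fix a probability vector $p$. For each arm with $p_i>0$, now let $j(i)$ maximize $\tilde a_{i,j}$ over the computed levels $j\le J(p_i)$. The levels not computed have $a_{i,j}^M=0$, because $f^M\le M$. Hence

$$g_i\ge\mu_i+\sigma_iS_i^M(p_i)/1000,\qquad p_i\le6s_i,\qquad s_i\le1/4,$$

and $j(i)$ is admissible whenever $g_i>0$.

Among two arms of non-negative mean, omit the one with the smaller $p_ig_i^+$. This loses at most half of $\sum_ip_ig_i^+$. Sort the remaining arms with $g_i>0$ by decreasing $g_i$. Let $\mathcal I$ be the longest initial segment with $\sum_{\mathcal I}s_i\le1/2$.

The arms in $\mathcal I$ satisfy $\sum_{\mathcal I}p_ig_i\le6\sum_{\mathcal I}s_ig_i$. If some sorted arm is left out, then $\sum_{\mathcal I}s_i>1/4$. The terms $p_ig_i$ left out then sum to at most $\min_{\mathcal I}g_i\le4\sum_{\mathcal I}s_ig_i$. So the optimum is at least $\frac1{20}\sum_ip_ig_i^+$, and the algorithm earns at least $\frac1{40}\mathcal S^M(10^{-3})$. ∎

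### 4.4 Monotone Spectra: a Multi-Scale Approach

The analysis of Algorithm 1 uses one level of each arm. To collect the sum over levels, we test an arm in stages. Its slowest component is estimated first, from very sparse samples. Only while that estimate is high is the arm sampled more densely, to test a faster component. The next lemma, proved in Appendix C.1, selects the stages.

**Lemma 8.** *Let $\eta\in(0,1/4]$ and $p\in(0,1]$. For any standard process there are $m\ge0$, levels $5\le j_1<\dots<j_m\le J(p)$ and heights $x_\ell\in[L_{j_\ell-1},L_{j_\ell}]$ with the following properties. The numbers $d_\ell=\delta(x_\ell)$ are positive, and*

$$\delta(2x_\ell)\ge(1-\eta^2)d_\ell,\qquad d_{\ell+1}\le\eta d_\ell,\qquad D(p)\le C_\eta(h+B),$$

*where $B=\sum_{\ell=1}^m\sqrt{2^{j_\ell}d_\ell}$ and $C_\eta$ depends only on $\eta$.*

From now on $\eta$ is a small absolute constant, fixed in Appendix C.2. Take a probability vector $p$ and a default arm $o$ with $\mu_o\ge0$. Apply Lemma 8 with $p_i$ to each arm having $p_i>0$. Such an arm *competes* if $i\ne o$ and $\mu_i+\sigma_iB_i/20>0$. The following objects are defined separately for each competing arm, and we drop its index.

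**Blocks.** For $\ell\in1..m$, let $T_\ell$ be the power of two in $[x_\ell/(\eta d_\ell),\,2x_\ell/(\eta d_\ell))$. Let $T_{m+1}$ be a power of two at least $T_m/\eta$, or $1$ if $m=0$. Then $T_\ell\le2\eta T_{\ell+1}$. Cut time into consecutive *$\ell$-blocks* of length $T_\ell$, and let $I_\ell(t)$ be the one containing $t$. An $\ell$-block is *initial* if it is the first within its $(\ell+1)$-block.

**Labels.** Put $\beta_\ell=L_{j_\ell}^{-1/8}$ and $\beta=\beta_1\cdots\beta_m$. For $0\le\ell\le m$ put $r_\ell=2^{-\ell-1}\beta_1\cdots\beta_\ell$. For $\ell\ge1$, both $\beta_1\cdots\beta_\ell$ and $2^{-\ell-1}$ are at least $L_{j_\ell}^{-1/4}$. Therefore

$$\beta\ge p\qquad\text{and}\qquad r_\ell\ge1/x_\ell\quad(\ell\ge1).\tag{6}$$

In each round the arm draws an independent label $\Lambda_t$, equal to $\ell$ with probability $r_\ell$ and blank otherwise.

**Scores.** Arms bid for rounds, and smaller indices have priority. Let $G_t$ indicate that no arm of smaller index bids in round $t$. For a non-initial $\ell$-block $I$ with predecessor $I^-$, put

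$$\widehat Y_I=\frac1{r_\ell T_\ell}\sum_{t\in I^-}G_t\,\chi\{\Lambda_t=\ell\}\,Y_t .$$

For an initial block put $\widehat Y_I=0$.

Regard $G$ and $\Lambda$ as fixed, so that these variables are jointly Gaussian. Define the *scores* $\xi_I$ successively for $\ell=m,\dots,1$. Subtract from $\widehat Y_I$ its orthogonal projection on the scores of the larger blocks containing $I$, and normalize the remainder to unit variance. If the remainder is zero, let $\xi_I$ be a fresh standard normal variable.

> **Algorithm 2: nested testing for monotone spectra.**
>
> 1. Switch each competing arm on, once and independently, with probability $\eta p/\beta$.
> 2. In round $t$, an arm that is on *bids* if its label is not blank and $\xi_{I_\ell(t)}>\theta(\beta_\ell)$ for all $\ell$ with $\Lambda_t<\ell\le m$.
> 3. Play the bidder of smallest index. If there is none, play arm $o$.

The scores are defined for all blocks, but the algorithm needs only observed values. It checks the conditions in step 2 from $\ell=m$ downwards and stops at the first failure. If all stages above $\ell$ have been passed, the arm bid in every round of $I_\ell(t)^-$ that had label $\ell$. It was played in those with $G=1$, so $\widehat Y_{I_\ell(t)}$ is known.

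**Proposition 9.** *If the spectra are monotone, Algorithm 2 satisfies*

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^nEX_{t,\pi_t}\ge\frac\eta4\sum_{i\ne o}p_i\big(\mu_i+\sigma_iB_i/20\big)^+ .$$

The proof is in Appendix C.2.

*Proof of Theorem 3(c).* By Lemma 8, for any $p$ and $\kappa$,

$$\sum_ip_i\big(\mu_i+\kappa\sigma_iD_i(p_i)\big)\le\tfrac12\,\mathcal S(2\kappa C_\eta)+\tfrac12\sum_ip_i\big(\mu_i+2\kappa C_\eta\sigma_iB_i\big)^+ .$$

Take $\kappa$ with $2\kappa C_\eta=10^{-3}$, and take $p$ attaining at least half of $\mathcal D(\kappa)$. Algorithm 1 with large $M$ earns a constant fraction of the first term. For the second term, choose $o$ among two arms of non-negative mean so that at least half of the sum remains. By Proposition 9, Algorithm 2 then earns a constant fraction of it. ∎

### 4.5 Weak and Strong Dependence: Three Examples

In each example the arms are as in Corollary 4.

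**Example 1 (Arbitrary bands).** Let $f=L$ on a symmetric set of measure $1/L$, where $L>1$, and let $f=0$ elsewhere. Then $h^2=2-2L^{-1/2}$ and $\delta(x)=(1-x/L)^+$. Both bounds of Corollary 4 have the same order, and

$$v^*-\mu\asymp\sqrt{\log\min\{k,L\}},$$

whatever the shape of the set. By the Kolmogorov–Szegő formula, such a process is perfectly predictable from its own past. A player who saw the past of every arm would gain order $\sqrt{\log k}$. With bandit feedback, the gain tends to $0$ as $L\downarrow1$, uniformly in $k$.

**Example 2 (Autoregression in noise).** Let $\rho(t)=\alpha(1-1/\tau)^{|t|}$ for $t\ne0$, with $\alpha\in(0,1]$ and $\tau\ge2$. Then

$$v^*-\mu\asymp\sqrt{\alpha\log\big(1+\min\{k,\alpha\tau\}\big)}.$$

Here $f=1-\alpha+\alpha P$, where the Poisson kernel $P$ is at most $2\tau$ everywhere and at least $\tau/2$ on $|\omega|\le1/\tau$.

If $\alpha\tau\le16$, then $f\le33$, so $D(1/k)^2\asymp h^2\asymp\int(f-1)^2d\lambda\asymp\alpha^2\tau$. If $\alpha\tau>16$, then $h^2\le\int|f-1|\,d\lambda\le2\alpha$ and $\delta(1)\le\alpha$. In addition $\delta(\alpha\tau/4)\ge\alpha/(4\pi)$ and $\delta(1+2\alpha\tau)=0$. With (3), these give the claim.

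**Example 3 (Very long memory).** Fix $\gamma>0$, and let $\nu$ have a density proportional to $|\omega|^{-1}\big(\log(\pi e^{1+\gamma}/|\omega|)\big)^{-1-\gamma}$. This spectrum is monotone. Up to constants depending on $\gamma$, $\delta(x)$ has order $(\log x)^{-\gamma}$ for $x\ge4$, so $a_j$ has order $2^{j(1-\gamma)/2}$. As $k\to\infty$, the gain $v^*-\mu$ therefore has order

$$(\log k)^{(1-\gamma)/2}\ \text{ if }\gamma<1,\qquad\log\log k\ \text{ if }\gamma=1,\qquad1\ \text{ if }\gamma>1 .$$

For $\gamma=1$ the quantity $S(1/k)$ stays bounded. Hence $S$ cannot replace $D$ in the upper bound.

## 5 Outlook

For independent stationary Gaussian arms, the value of switching is governed by the distribution of heights of the spectral density. Three questions remain. First, for non-monotone spectra our bounds can differ by a factor $\log\log k$, and we do not know whether an efficient constant-factor approximation exists there. Second, the laws were assumed known. Algorithm 1 needs only means and finitely many covariances, but we have not analyzed the cost of estimating them. Third, dependence between arms is not covered, and would call for a version of the profile for matrix-valued spectra. No attempt has been made to optimize the constants.

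## Appendix A. Proofs for the Upper Bound

### A.1 Technical Results

Fix a policy and an arm with standard process $Y$. Let $A\subset1..n$ be the set of rounds in which the arm is played, and let $p=E|A|/n>0$. Suppose $Y=U+U'$, where $U,U'$ are independent centered Gaussian processes, independent of the other arms and of the private randomness.

For a deterministic $H\subset1..n$, let $m_t(H)=E(U_t\mid Y_H)$ and $q_t(H)=\operatorname{Var}m_t(H)$. Define the *bias* of $U$ as

$$u=\frac1{E|A|}\,E\sum_{t\in A}U_t .$$

Part (a) of the next lemma is the usual selection bound (compare Russo and Zou, 2016). Parts (b) and (c) do not involve $p$.

**Lemma A.1.** *Suppose $\operatorname{Var}U_t\le d$ for all $t$.*

*(a) We have $u\le\sqrt{2d\log(1/p)}$.*

*(b) If $\sum_{t\in1..n\setminus H}q_t(H)\le Q|H|$ for all $H$, then $u\le\sqrt{2Q}$.*

*(c) If $\sum_{t=1}^nq_t(H)\le Kd|H|$ for all $H$, where $K\ge4$, then $u\le3\sqrt{d\log K}$.*

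*Proof.* We may assume $d>0$. For (a), Jensen's inequality gives $e^{yu}\le e^{y^2d/2}/p$ for every $y>0$. Optimize over $y$.

Write $m_t=m_t(A)$ and $q_t=q_t(A)$. The event $\{A=H\}$ is determined by $Y_H$, the other arms and the private randomness. Indeed, the policy can be simulated from these until it first departs from $H$. The residual $U_t-m_t(H)$ is independent of all of them, and is centered Gaussian with variance $\operatorname{Var}U_t-q_t(H)$. Summing over $H$ gives

$$Em_t=0,\qquad E[\chi\{t\in A\}U_t]=E[\chi\{t\in A\}m_t],$$

and, for every real $y$,

$$Ee^{ym_t-y^2q_t/2}=Ee^{yU_t-y^2\operatorname{Var}U_t/2}=1.\tag{7}$$

For (b), apply (7) with $-y<0$, restrict to $\{t\notin A\}$ and use $e^x\ge1+x$. This gives

$$1\ge P(t\notin A)+yE[\chi\{t\in A\}U_t]-\tfrac{y^2}2E[\chi\{t\notin A\}q_t].$$

Summing over $t$ yields $yu\le1+y^2Q/2$. Optimize over $y$.

For (c), average (7) over $\pm y$ to obtain

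$$E\big[(\cosh(ym_t)-1)e^{-y^2q_t/2}\big]=E\big[1-e^{-y^2q_t/2}\big]\le\tfrac{y^2}2Eq_t .$$

Use $q_t\le d$ on the left, keep only the event $\{t\in A\}$, and sum over $t$. Jensen's inequality then gives

$$\cosh(yu)-1\le e^{y^2d/2}\,\frac{y^2d}2\,K .$$

With $y^2d=2\log K$ we get $e^{yu}\le2+2K^2\log K\le K^3$, which proves (c). ∎

Now fix a finite $M$. Cut the circle into $2M$ arcs of length $\pi/M$, and put $w=2M\nu(\Gamma)$ on each arc $\Gamma$. The second part of the next lemma is the large sieve argument of Gallagher (1967).

**Lemma A.2.** *For $x>0$ we have $\nu(w>10x)\le10\,\delta^M(x)$. If $\Omega\subset\{w\le10x\}$, the matrix $R=\big(\int_\Omega\cos((t-t')\omega)\,d\nu\big)_{t,t'\in1..M}$ satisfies $\|R\|\le80x$.*

*Proof.* We have $F_M\ge4M/\pi^2$ on $[-\pi/M,\pi/M]$, so $f^M\ge w/5$. On $\{w>10x\}$ this gives $w\le10(f^M-x)$. Integrating over these arcs proves the first claim.

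For the second, take a real unit vector $z$ and put $\phi(\omega)=\sum_{t=1}^Mz_te^{\mathrm it\omega}$. On each arc,

$$\sup_\Gamma|\phi|^2\le2M\int_\Gamma|\phi|^2d\lambda+4\pi\int_\Gamma|\phi||\phi'|\,d\lambda .$$

By Parseval's identity, $\int|\phi|^2d\lambda=1$ and $\int|\phi'|^2d\lambda\le M^2$. So the suprema sum to at most $2M(1+2\pi)$. Each arc meeting $\Omega$ has mass at most $10x/(2M)$. Hence $z^\top Rz=\int_\Omega|\phi|^2d\nu\le10(1+2\pi)x\le80x$. ∎

### A.2 Proof of Proposition 6

By (4) we may take $M$ finite. Let $J=J(p)$, and partition the circle into

$$\Omega_0=\{w\le10L_1\},\qquad\Omega_j=\{10L_j<w\le10L_{j+1}\}\ \ (1\le j\le J),\qquad\Omega_{J+1}=\{w>10L_{J+1}\}.$$

Split $Y=U^0+\dots+U^{J+1}$ accordingly. Let $R^j$ be the $M\times M$ covariance matrix of $U^j$, and let $u_j$ be its bias. We must show that $\sum_ju_j\le CD(p)$. Lemma A.2 and (3) give

$$\|R^j\|\le80L_{j+1}\quad(j\le J),\qquad\operatorname{Var}U_t^j\le10\,\delta(L_j)\le20h^2\quad(j\ge1).\tag{8}$$

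**(i) The lowest part is close to white noise.** Let $\rho_0$ be the covariance function of $U^0$, and put $g(\omega)=z_\omega^*R^0z_\omega$. Then $0\le g\le\min\{f^M,320\}$, and

$$\int\big(\sqrt{f^M}-\sqrt g\big)^2d\lambda\le\int(f^M-g)\,d\lambda=\nu(w>40)\le20h^2 .$$

By the triangle inequality, $\int(\sqrt g-1)^2d\lambda\le Ch^2$. Since $g$ is bounded, $\int(g-1)^2d\lambda\le Ch^2$ as well. The Fourier coefficients of $g$ are $(1-|t|/M)\rho_0(t)$ for $|t|<M$, and $M\ge2n$. Parseval's identity therefore gives

$$(\rho_0(0)-1)^2+\sum_{0<|t|<n}\rho_0(t)^2\le Ch^2.\tag{9}$$

**(ii) Explained variance.** Fix $H\subset1..n$. By (9), $\|R^0_{HH}-\mathrm{Id}\|_F^2\le Ch^2|H|$. So $R^0_{HH}$ has at most $Ch^2|H|$ eigenvalues below $1/2$. The same holds for the covariance matrix $\Sigma_{HH}$ of $Y_H$, because $\Sigma_{HH}\succeq R^0_{HH}$.

Take orthonormal eigenvectors $z_b$ of $\Sigma_{HH}$ with positive eigenvalues $e_b$. The variables $\xi_b=z_b^\top Y_H/\sqrt{e_b}$ form an orthonormal basis of the span of $Y_H$. For the part $U^j$ we thus have

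$$q_t(H)=\sum_b\operatorname{Cov}(U_t^j,\xi_b)^2=\sum_b(R^j_{tH}z_b)^2/e_b .$$

Apply (2) to each $b$ with $e_b<1/2$, and use $1/e_b\le2$ for the others. For every $H'\subset1..n$ this gives

$$\sum_{t\in H'}q_t(H)\le Ch^2|H|\,\|R^j\|+2\|R^j_{H'H}\|_F^2.\tag{10}$$

**(iii) The biases.** For $j=0$ take $H'=1..n\setminus H$. The matrix $R^0_{H'H}$ contains no diagonal entry of $R^0$. By (8) and (9), the right side of (10) is at most $Ch^2|H|$. Lemma A.1(b) gives $u_0\le Ch$.

For $1\le j\le J$ take $H'=1..n$. We have

$$\|R^j_{H'H}\|_F^2\le\sum_{t\in H}\big((R^j)^2\big)_{tt}\le|H|\,\|R^j\|\operatorname{Var}U_1^j .$$

Since $L_{j+1}=L_j^2$, the right side of (10) is at most $C_1h^2L_j^2|H|$ for an absolute constant $C_1$. Apply Lemma A.1(c) with $d=10\,\delta(L_j)+C_1h^2/L_j$ and $K=L_j^3$. This gives

$$u_j\le Ca_j+Ch\sqrt{2^j/L_j}.$$

Finally, $1/p<L_{J+1}$, so Lemma A.1(a) and (3) give $u_{J+1}\le Ca_{J+1}\le Ca_J$. Since $\sum_j\sqrt{2^j/L_j}<\infty$, the biases sum to at most $CD(p)$. ∎

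## Appendix B. Proof of Lemma 7: Prediction from Random Samples

Write $L=L_j$, $V=V_j$ and $s=s_j$.

**(i) The bound on $\tilde a_j$.** We use a finite version of the Kolmogorov–Szegő argument. The matrix $\Gamma=L^{-1}\Sigma_M+(1-L^{-1})\mathrm{Id}$ is the covariance of a stationary sequence, namely $Y/\sqrt L$ plus white noise. Its determinant is the product of the successive one-step prediction errors. These errors are non-increasing and at least $1-1/L$. The last one equals $1-V/L$, by the Schur complement formula. Hence $V\le1$ and $(1-V/L)^M\le\det\Gamma$.

For each $\omega$, the vectors $z_{\omega+2\pi b/M}$, $b\in1..M$, are an orthonormal basis. Hadamard's inequality in this basis gives

$$\det\Gamma\le\prod_{b=1}^M\Big(1+\frac{f^M(\omega+2\pi b/M)-1}L\Big).$$

Take logarithms and integrate over $\omega$. Let $\psi(y)=y-\log(1+y)$. Using $V/L\le1/2$ and $\int f^Md\lambda=1$, we obtain

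$$\frac{2V}L\ge-\log\Big(1-\frac VL\Big)\ge\int\psi\Big(\frac{f^M-1}L\Big)d\lambda .$$

For $y>-1$ we have $\psi(y)\ge\frac14\min\{y^2,|y|\}$. If $j=0$, the integrand is therefore at least $(\sqrt{f^M}-1)^2/16$, so $V\ge h^2/16$. If $j\ge1$, it is at least $(f^M-L)^+/(8L)$, so $V\ge\delta(L)/16$. In both cases $\tilde a_j\ge a_j/4$.

**(ii) The bound on $E\sqrt q$.** We may assume $V>0$. Let $b=(\Sigma_{M-1}+(L-1)\mathrm{Id})^{-1}\boldsymbol\rho$. Then

$$V=b^\top\boldsymbol\rho=b^\top\Sigma_{M-1}b+(L-1)|b|^2,\qquad\text{so}\qquad|b|^2/s\le8V/\sqrt L .$$

Let $\epsilon_u$ indicate that $Y_{t-u}$ is revealed, and consider the predictor $s^{-1}\sum_ub_u\epsilon_uY_{t-u}$. Given $\epsilon$, let $W$ be its variance and $K=s^{-1}\sum_ub_u\epsilon_u\rho(u)$ its covariance with $Y_t$. Then $|K|\le\sqrt{qW}$ and $EK=V$. Also

$$EW=b^\top\Sigma_{M-1}b+(s^{-1}-1)|b|^2\le7V .$$

To control the variance of $K$, note that $V_0=\max_z\{2z^\top\boldsymbol\rho-z^\top(\Sigma_{M-1}+\mathrm{Id})z\}$. Taking $z$ with one non-zero entry gives $V_0\ge\rho(u)^2/2$ for $0<u<M$. The hypothesis says $V_0\le2^jV$, and we have $2^j\le\sqrt L$. Therefore

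$$\operatorname{Var}K\le\frac{|b|^2}s\max_{0<u<M}\rho(u)^2\le16V^2,\qquad EK^2\le17V^2 .$$

Hölder's inequality now gives

$$V\le E\big[q^{1/4}W^{1/4}|K|^{1/2}\big]\le(E\sqrt q)^{1/2}(7V)^{1/4}(17V^2)^{1/4}.$$

Thus $E\sqrt q\ge\sqrt{V/119}\ge\sqrt V/11$. ∎

## Appendix C. Proofs for Monotone Spectra

### C.1 Proof of Lemma 8

Choose $j_*\ge5$ with $(1-\eta^2)^{2^{j_*-1}}<1/8$. Call a level $j\in[j_*,J(p)]$ *regular* if $0<\delta(L_{j-1})\le8\,\delta(L_j)$. Every other level in this range has $a_j\le a_{j-1}/2$. Together with (3), this gives

$$D(p)\le C_\eta h+2\sum_{j\text{ regular}}a_j .$$

It takes $2^{j-1}$ doublings to pass from $L_{j-1}$ to $L_j$. For regular $j$, the choice of $j_*$ forces one of these doublings $x\mapsto2x$ to satisfy $\delta(2x)\ge(1-\eta^2)\delta(x)$. Attach this height $x$ to $j$. It satisfies $\delta(L_j)\le\delta(x)\le8\,\delta(L_j)$.

Select the largest regular level, if there is one. Having selected $j$, select the largest regular $j'<j$ with $\delta(L_{j'})\ge(8/\eta)\,\delta(L_j)$, and continue while possible. List the selected levels in increasing order. Then $d_{\ell+1}\le\eta d_\ell$.

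A regular level $j''$ that is passed over just after selecting $j$ has $a_{j''}\le\sqrt{8/\eta}\;2^{-(j-j'')/2}a_j$. The sum over regular levels is therefore at most $C_\eta\sum_\ell a_{j_\ell}\le C_\eta B$. ∎

### C.2 Proof of Proposition 9

Fix a competing arm. The sequence $G$ depends only on the processes and private randomness of arms with smaller index. It is therefore independent of this arm's process, labels, auxiliary normal variables and on/off decision.

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the $L^2$ inner product and norm conditional on $(G,\Lambda)$. Under this conditioning, $\xi_{I_1(t)},\dots,\xi_{I_m(t)}$ are independent standard normal variables, jointly Gaussian with $Y$.

**(i) Play rate and bias.** We have $r_\ell\beta_{\ell+1}\cdots\beta_m=2^{-\ell-1}\beta$. So, given $G$, the arm bids in round $t$ with probability $\eta p(1-2^{-m-1})$. This holds for every competing arm, hence $P(G_t=0)\le\eta$. Consequently

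$$\eta p/4\le P(\text{the arm is played in round }t)\le\eta p.\tag{11}$$

Conditionally on $(G,\Lambda)$, the expectation of $Y_t\prod_{\ell>\ell'}\chi\{\xi_{I_\ell(t)}>\theta(\beta_\ell)\}$ equals

$$\beta_{\ell'+1}\cdots\beta_m\sum_{\ell>\ell'}\zeta(\beta_\ell)\,\langle Y_t,\xi_{I_\ell(t)}\rangle .$$

These inner products depend only on $G$ and on labels drawn before round $t$. We may therefore average over $\Lambda_t=\ell'$, which gives

$$E\big[Y_t\,\chi\{\text{played in round }t\}\big]=\eta p\sum_{\ell=1}^m(1-2^{-\ell})\,\zeta(\beta_\ell)\,E\big[G_tY_t\xi_{I_\ell(t)}\big].\tag{12}$$

Let $n$ be a multiple of $T_{m+1}$. Steps (ii)–(iv) show that, for each $\ell\in1..m$,

$$\frac1n\sum_{t=1}^nE\big[G_tY_t\xi_{I_\ell(t)}\big]\ge\tfrac12\sqrt{d_\ell}.\tag{13}$$

Write $T,x,d$ for $T_\ell,x_\ell,d_\ell$. Let $\operatorname{av}$ denote the average over the $\ell$-blocks in $1..n$, and put $Z_I=T^{-1}\sum_{t\in I}G_tY_t$. The left side of (13) is $\operatorname{av}E\langle Z_I,\xi_I\rangle$.

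**(ii) Block averages track a slow component.** Split $Y=Y'+Y''+W$. Here $Y'$ has spectral density $\min\{f,x\}$, $Y''$ has density $\min\{f,2x\}-\min\{f,x\}$, and $W$ carries the rest. By Lemma 8,

$$x\,\lambda(f>2x)\le\operatorname{Var}Y''_t\le\eta^2d,\qquad(1-\eta^2)d\le\operatorname{Var}W_t\le d .$$

Because the spectrum is monotone, the spectrum of $W$ lies in $|\omega|\le\pi\eta^2d/x\le2\pi\eta/T$. This is the only use of monotonicity. It follows that $E(W_t-W_{t'})^2\le4\pi^2\eta^2d$ whenever $|t-t'|\le T$.

Let $W_I$ be the value of $W$ at the first time of $I$. For $I'=I$, and for $I'=I^-$ when $I$ is not initial,

$$Z_{I'}-W_I=\frac1T\sum_{t\in I'}\Big(G_tY'_t+G_tY''_t+G_t(W_t-W_I)-(1-G_t)W_I\Big).$$

The four averages have second moments at most $x/T\le\eta d$, $\eta^2d$, $4\pi^2\eta^2d$ and $\eta d$, respectively.

For non-initial $I$, the independence of the labels and (6) give $E(\widehat Y_I-Z_{I^-})^2\le1/(r_\ell T)\le\eta d$. The initial blocks form a fraction at most $2\eta$, and for them $E(\widehat Y_I-W_I)^2\le d$. Altogether,

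$$\operatorname{av}E(Z_I-W_I)^2\le C\eta d,\qquad\operatorname{av}E(Z_I-\widehat Y_I)^2\le C\eta d.\tag{14}$$

**(iii) Slower scores explain little.** Let $\Pi_I$ be the conditional orthogonal projection on the scores of the larger blocks containing $I$. We claim that

$$\operatorname{av}E|\Pi_IZ_I|^2\le3\eta d.\tag{15}$$

For $\ell=m$ the projection is zero. For $\ell<m$, use a new split $Y=U+U'$, where $U$ has density $\min\{f,x_{\ell+1}\}$ and $U'$ has variance $d_{\ell+1}$. By convexity,

$$|\Pi_IZ_I|^2\le\frac1T\sum_{t\in I}|\Pi_IY_t|^2\le2d_{\ell+1}+\frac2T\sum_{t\in I}\sum_{\ell'=\ell+1}^m\langle U_t,\xi_{I_{\ell'}(t)}\rangle^2 .$$

A single score serves a whole $\ell'$-block. By (2), its squared inner products with the $U_t$ in that block sum to at most $x_{\ell+1}$. Hence

$$\operatorname{av}|\Pi_IZ_I|^2\le2d_{\ell+1}+2\sum_{\ell'>\ell}\frac{x_{\ell+1}}{T_{\ell'}}\le(2+4\eta)\,d_{\ell+1}\le3\eta d .$$

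**(iv) Proof of (13).** By the definition of the scores, $\langle\widehat Y_I,\xi_I\rangle=|\widehat Y_I-\Pi_I\widehat Y_I|$. This also holds when the remainder is zero. The triangle inequality gives

$$\langle Z_I,\xi_I\rangle\ge|W_I|-|Z_I-W_I|-|\Pi_IZ_I|-2|Z_I-\widehat Y_I| .$$

By (14), (15) and the Cauchy–Schwarz inequality,

$$\operatorname{av}E\langle Z_I,\xi_I\rangle\ge\big(\sqrt{1-\eta^2}-C\sqrt\eta\big)\sqrt d .$$

The constant $C$ does not depend on $\eta$. We fix $\eta\le1/4$ so small that the bracket is at least $1/2$. This proves (13).

**(v) Conclusion.** By (1), $\zeta(\beta_\ell)\ge2^{j_\ell/2}/5$. By (13), the average of (12) over $t\le n$ is then at least $\eta pB/20$.

Let $\bar P_i$ be the average probability of playing the competing arm $i$. By (11), its average contribution to the pay-off is at least

$$\bar P_i\mu_i+\eta p_i\sigma_iB_i/20\ \ge\ \bar P_i\big(\mu_i+\sigma_iB_i/20\big)\ \ge\ \frac{\eta p_i}4\big(\mu_i+\sigma_iB_i/20\big).$$

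The default arm is played at times independent of its own process, so its contribution is non-negative. This proves the bound for every $n$ that is a multiple of all block lengths. Any other horizon differs from such an $n$ by a bounded number of rounds, which does not affect the limit. ∎
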